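# PERSISTENT NOISE AT THE NOISELESS RATE: SHIFT-INVARIANT DECENTRALIZED VARIANCE REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees based on cumulative variance separate vanishing gradient noise from persistent noise. Yet two oracles can fall on opposite sides of this divide while differing only by a random vector that does not depend on the model. We give a guarantee that is invariant under such shifts, apart from its constant. Viewing the noise along a trajectory as a curve in $L^2$, we replace its cumulative variance by its quadratic variation $\mathcal Q_T$. Under mean-square smoothness, an $n$-node method that knows neither the smoothness, the noise level nor the horizon reaches expected gradient norm $\widetilde O(\sqrt{(1+\mathcal Q_T/n)/T})$. This yields $\widetilde O(T^{-1/2})$ under persistent noise on every objective with nondegenerate critical points and a gradient bounded away from zero at infinity. On general objectives, the known cumulative-variance exponent $1/4$ is attained with predetermined steps and no noise measurement. One gossiped scalar improves it to $1/6$ under bounded noise. In both cases the variance is measured after the best shift in hindsight. Our gradient estimator has no parameters, and on every trajectory it is within logarithmic factors of STORM with the best deterministic refresh schedule.

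## 1 INTRODUCTION

In decentralized optimization, nodes minimize an average of local objectives using sampled gradients and messages from their neighbors. The sampling noise depends on the model, so a uniform variance bound can describe a run poorly.

Anonymous (2027) addresses this with a decentralized STORM method whose rate is $\widetilde O(T^{-1/2}(1+\mathcal V_T^{1/4}))$, where $\mathcal V_T$ is the variance accumulated along the trajectory. That paper tests the guarantee on two oracles with identical same-sample increments. The noise of one vanishes at the solution. The other has $\mathcal V_T\ge 3T$, for which the theorem gives $\widetilde O(T^{-1/4})$. The second oracle is the first plus a state-independent random vector, which we call a *shift*. This raises a question: *must a shift change the convergence rate, and if not, which shift-invariant property of the noise should replace cumulative variance?*

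Purely additive noise is known to cancel in same-sample differences (Fradin et al., 2026; Jiang, 2027). Once a state-dependent component is also present, those bounds charge for the full variance and return to order $T^{-1/3}$.

There are two obstacles. First, the shift to remove is unknown. Subtracting a same-sample evaluation at the initial point cancels every shift, but it inserts the initial noise into every later estimate. Second, STORM admits the shift again whenever it refreshes, and we prove that no predictable refresh rule avoids a polynomial loss. We therefore use reference points at all dyadic time scales. Our contributions are:

- **A shift-invariant guarantee.** The rate is governed by the quadratic variation of the noise, which is at most $4\mathcal V_T$ and can be far smaller (Theorem 1).
- **Faster rates with less adaptation.** Exponent $1/4$ requires no noise proxy, scalar exchange or bounded noise. With a proxy, the exponent is $1/6$ (Corollary 1). The same runs attain $\widetilde O(T^{-1/2})$ on nondegenerate objectives, including the persistent example above (Corollary 2).
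- **An instance-wise comparison with STORM.** Up to logarithms, quadratic variation is an upper bound on our estimation error and a lower bound on that of every deterministic STORM schedule (Theorem 2).

## 2 RELATED WORK

### 2.1 Decentralized Variance Reduction

Gradient tracking (Qu & Li, 2018) with tuned recursive momentum gives a leading per-node complexity of $O(n^{-1}\varepsilon^{-3})$ (Xin et al., 2021). Li et al. (2025) use normalized tracking directions to avoid problem-dependent tuning, and Chen et al. (2023) average adaptive scales by gossip. We use both devices. The closest guarantee is that of Anonymous (2027), whose oracle model and output rule we keep.

### 2.2 Noise Adaptivity

STORM (Cutkosky & Orabona, 2019), STORM+ (Levy et al., 2021) and META-STORM (Liu et al., 2022) adapt to a uniform noise level. Jiang et al. (2026) adapt across oracle classes. Jiang (2027) adapts optimally to uniform moment bounds on the noise and its increments, including heavy tails. Zhang et al. (2022) study noise levels that vary with time.

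Fast rates under persistent noise are classical for stepsizes of order $1/t$ matched to the curvature. They hold under the Polyak–Łojasiewicz inequality (Karimi et al., 2016) and near a nondegenerate minimizer (Mertikopoulos et al., 2020). Corollary 2 is global, allows saddles and several minima, and uses no curvature information.

### 2.3 Multilevel Gradient Estimation

Nested reference points appear in Zhou et al. (2018). Binary trees with geometric batch sizes appear in Asi et al. (2021) and Arora et al. (2023), and the underlying principle is that of multilevel Monte Carlo (Giles, 2008). Our estimator is a variant that spreads each batch over time. What is new is its analysis through quadratic variation, the corresponding lower bound for STORM, and the resulting rates.

## 3 PRELIMINARIES

### 3.1 Problem Formulation and Notation

The objective is $F=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^p$. Node $i$ has an oracle $g_i(x;\xi)$ with $\xi\sim\mathcal D_i$. A bar, or $\operatorname{avg}_i$, denotes an average over nodes. Throughout, $\ell=1+\log T$.

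### 3.2 Assumptions

**Assumption 3.1 (Oracle).** Each $g_i$ is jointly measurable, is unbiased for $\nabla f_i$, and has finite variance. Samples are drawn independently, and each may be evaluated at two points. For all $x,y$,
$$\mathbb E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le L^2\|x-y\|^2 .$$

**Assumption 3.2 (Initialization).** The nodes share a deterministic initial point $x_0$, and $\Delta_0=F(x_0)-\inf F<\infty$.

**Assumption 3.3 (Network).** The mixing matrix $W$ is nonnegative, symmetric and stochastic, with $\rho=\|W-\mathbf 1\mathbf 1^\top/n\|_2<1$.

**Assumption 3.4 (Bounded noise; used only with the proxy).** For every $i$ and $x$, $\|g_i(x;\xi)-\nabla f_i(x)\|\le K$ almost surely.

By Jensen's inequality, each $f_i$ is $L$-smooth. Put $H_0=\operatorname{avg}_i\|\nabla f_i(x_0)-\nabla F(x_0)\|^2$.

### 3.3 Noise Variation and Stationarity

Regard $\delta_i(x)=g_i(x;\cdot)-\nabla f_i(x)$ as a point of the Hilbert space $\mathbb H_i=L^2(\mathcal D_i;\mathbb R^p)$, with norm $|\cdot|$. Thus $|\delta_i(x)|^2$ is the variance at $x$. The maps $\delta_i$ have a common Lipschitz constant $L_\sigma\le L$. Write $\delta^i_t=\delta_i(x^i_t)$ and $\sigma_0^2=\operatorname{avg}_i|\delta_i(x_0)|^2$.

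For a sequence $v$ in a Hilbert space, let
$$[v]^2_{a,T}=\max_{a\le t_0<\dots<t_m<T}\ \sum_{r=1}^m|v_{t_r}-v_{t_{r-1}}|^2,$$
where $m$ is also free. The *cumulative variance*, *centered cumulative variance* and *quadratic variation* of the noise are
$$\mathcal V_T=\mathbb E\operatorname{avg}_i\sum_{t<T}|\delta^i_t|^2,\qquad 
\mathcal V^\circ_T=\mathbb E\operatorname{avg}_i\min_{\zeta\in\mathbb H_i}\sum_{t<T}|\delta^i_t-\zeta|^2,\qquad 
\mathcal Q_T=\mathbb E\operatorname{avg}_i[\delta^i]^2_{0,T}.$$
Anonymous (2027) sums over $1\le t\le T$, so our $\mathcal V_T$ exceeds that quantity by at most $\sigma_0^2$.

Since $|v-v'|^2\le2|v-\zeta|^2+2|v'-\zeta|^2$, we have
$$\mathcal Q_T\le4\mathcal V^\circ_T\le4\mathcal V_T .$$
A shift replaces $g_i(x;\xi)$ by $g_i(x;\xi)+\zeta_i(\xi)$, where $\mathbb E\zeta_i=0$. Along any given trajectory, it changes neither $\mathcal Q_T$ nor $\mathcal V_T^\circ$.

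The output $\widehat x$ is $x^i_t$ for a pair $(i,t)$ with $t<T$, drawn uniformly and independently of the run. We bound $\mathbb E\|\nabla F(\widehat x)\|$.

## 4 ALGORITHM

### 4.1 Method Overview

Each node writes its current gradient as its initial gradient plus one gradient difference per dyadic time scale. A difference spanning about $2^j$ rounds is estimated from $2^j$ samples. The nodes track the average estimate and take normalized steps.

### 4.2 Dyadic Gradient Estimator

For a level $j\ge0$ and an index $k\ge1$, *block* $(j,k)$ has head, base and sampling rounds
$$h_{j,k}=k2^j,\qquad b_{j,k}=2^{j+1}\lfloor (k-1)/2\rfloor,\qquad I_{j,k}=\{k2^j,\dots,(k+1)2^j-1\}.$$
In each round $s\in I_{j,k}$, node $i$ draws a fresh sample and computes
$$Y^i_{s,j}=g_i(x^i_{h_{j,k}};\xi^i_{s,j})-g_i(x^i_{b_{j,k}};\xi^i_{s,j}).\tag{1}$$
Let $A^i_{j,k}=2^{-j}\sum_{s\in I_{j,k}}Y^i_{s,j}$, and set $A^i_{j,k}=0$ for $k\le0$. After round $t$, the last completed block at level $j$ has index $k_j(t)=\lfloor(t+1)/2^j\rfloor-1$. Using one further sample $\xi^i_s$ per round, define
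$$u^i_t=\frac1{t+1}\sum_{s=0}^t g_i(x_0;\xi^i_s)+\sum_{j\ge0}A^i_{j,k_j(t)}.\tag{2}$$
A shift enters only the first term, where it is averaged over the entire run.

### 4.3 Optional Increment Proxy

If $\gamma>0$, the node repeats (1) with an independent sample to obtain $\widetilde Y^i_{t,j}$, and sets
$$z^i_t=\sum_{j:\,2^j\le t}2^{-j-1}\|Y^i_{t,j}-\widetilde Y^i_{t,j}\|^2 .\tag{3}$$
This applies the two-sample proxy of Liu et al. (2022) and Anonymous (2027) to increments, which makes it shift invariant. If $\gamma=0$, set $z^i_t=0$.

### 4.4 Complete Procedure and Costs

**Algorithm 1 (Dyadic gradient tracking).** Fix $\eta>0$ and $\gamma\ge0$. Set $x^i_0=x_0$, $B^i_0=1$ and $u^i_{-1}=w^i_{-1}=0$. In round $t=0,1,\dots$, each node computes $u_t^i$ and $z_t^i$, and then updates
$$\begin{aligned}
w^i_t&=\sum_{i'}W_{ii'}\big(w^{i'}_{t-1}+u^{i'}_t-u^{i'}_{t-1}\big),\\
x^i_{t+1}&=\sum_{i'}W_{ii'}x^{i'}_t-\eta^i_t\frac{w^i_t}{\|w^i_t\|},\qquad \eta^i_t=\frac{\eta}{\sqrt{(t+1)B^i_t}},\\
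B^i_{t+1}&=\sum_{i'}W_{ii'}\Big(B^{i'}_t+\frac\gamma n z^{i'}_t\Big),
\end{aligned}$$
with the convention $0/0=0$.

Each of the first $T$ rounds takes at most $1+4\lceil\log_2T\rceil$ evaluations per node, two vector mixes and one scalar mix. A node stores $O(\ell)$ vectors. When $\gamma=0$, the scalar mix disappears and every step length is $\eta/\sqrt{t+1}$.

## 5 CONVERGENCE ANALYSIS

### 5.1 Shift-Invariant Convergence

**Theorem 1.** *Let Assumptions 3.1–3.3 hold, together with Assumption 3.4 if $\gamma>0$. For every $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\widehat x)\|\le C\ell^2\sqrt{\frac{1+\mathcal Q_T/n}{T}} .$$
*The constant $C$ depends only on $L,\rho,\Delta_0,H_0,\sigma_0,\eta,\gamma$, and on $K$ if $\gamma>0$.*

The network enters $C$ only through $\rho$. The size of a shift enters only through $\sigma_0$ and $K$.

### 5.2 Noise-Regime Rates and Query Complexity

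**Corollary 1 (Centered variance).** *Under the conditions of Theorem 1, put $\Theta_T=L_\sigma^2\mathcal V^\circ_T/n^2$. With a constant of the same kind,*
$$\mathbb E\|\nabla F(\widehat x)\|\le\frac{C\ell^2}{\sqrt T}\times\begin{cases}1+\Theta_T^{1/4},&\gamma=0,\\[2pt] 1+\Theta_T^{1/6},&\gamma>0.\end{cases}$$

The first case recovers the rate of Anonymous (2027), up to logarithms, with no adaptive coefficient and no uniform noise bound.

For the second case, suppose that some shift of each oracle has variance at most $\sigma^2$. Then $\widetilde O(\varepsilon^{-2}+L_\sigma\sigma n^{-1}\varepsilon^{-3})$ evaluations per node suffice for accuracy $\varepsilon$. The order $\varepsilon^{-3}$ matches the lower bound for bounded-variance oracles (Arjevani et al., 2023).

**Corollary 2 (Persistent noise).** *Under the conditions of Theorem 1, suppose there are nonempty sets $Z_i\subset\mathbb H_i$ of at most $N$ points such that*
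$$\operatorname{dist}(\delta_i(x),Z_i)\le\Lambda\|\nabla F(x)\|\quad\text{for all }i,x.\tag{4}$$
*Then, for either choice of $\gamma$ and a constant $C'$ that also depends on $N$ and $\Lambda$,*
$$\mathcal Q_T\le C'\ell^2,\qquad \mathbb E\|\nabla F(\widehat x)\|\le C'\ell^3/\sqrt T .$$
*Condition (4) holds for all oracles of uniformly bounded variance whenever $F$ is $C^2$, its Hessian is invertible at each critical point, and $\liminf_{\|x\|\to\infty}\|\nabla F(x)\|>0$.*

The algorithm does not know $Z_i$, $N$ or $\Lambda$. The Hessian condition is generic: by Sard's theorem, it holds after almost every linear perturbation of a $C^2$ function.

### 5.3 Comparison with Refresh Rules

Take $n=1$. Let $(x_t)$ be any trajectory with deterministic $x_0$ and $\mathcal Q_T<\infty$ that is *predictable*, meaning that $x_t$ is determined before the samples of round $t$. STORM uses $\widetilde u_0=g(x_0;\xi_0)$ and
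$$\widetilde u_t=g(x_t;\xi_t)+(1-\beta_t)\big(\widetilde u_{t-1}-g(x_{t-1};\xi_t)\big),\qquad\beta_t\in[0,1].$$
Write $\mathcal E(u)=\sum_{t<T}\mathbb E\|u_t-\nabla F(x_t)\|^2$.

**Theorem 2.**

*(a) The estimator (2) satisfies $\mathcal E(u)\le\ell(\sigma_0^2+4\mathcal Q_T)$.*

*(b) Every deterministic schedule $(\beta_t)$ satisfies $\mathcal E(\widetilde u)\ge\max\{\sigma_0^2,\ \mathcal Q_T/(44\ell)\}$. Hence $\mathcal E(u)\le177\,\ell^2\,\mathcal E(\widetilde u)$ on every instance.*

*(c) There are two bounded-noise oracles differing by a shift, and a trajectory for each $T\ge64$, with the following properties. For the first oracle, $\beta_t\equiv1$ gives $\mathcal E(\widetilde u)=1$. For the second, $\mathcal E(u)\le18\ell$, while every predictable choice of $(\beta_t)$ gives $\mathcal E(\widetilde u)\ge T^{1/3}/9$.*

The schedule in (b) may be tailored to the oracle and to the entire trajectory when the latter is deterministic. Giving STORM minibatches of size $O(\ell)$, to equalize costs, changes that comparison by one factor of $\ell$. The rule in (c) may even observe its own past errors.

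### 5.4 Proof Overview

**1. Charge each block once.** A level-$j$ block averages $2^j$ samples and is used for $2^j$ rounds. Its total error is therefore one squared increment of the noise curve (Lemma A.1).

**2. Keep the network error logarithmic.** Tracking error depends on changes in the estimator, and a block changes it only twice. This leaves the factor $1/n$ on the noise term (Lemmas A.3 and A.4).

**3. Bound variation by weighted length.** The quadratic variation of a curve is controlled by its length, weighted by the distance to any finite set (Lemma A.5). Three choices of that set give Corollary 1, Corollary 2 and Theorem 2(b).

## 6 THE PAIRED-NOISE EXAMPLE

The synthetic problem of Anonymous (2027, Appendix B.2) has
$$F(x)=\sum_{k=1}^p\big[0.1x_k^2+\omega_k(1-\cos x_k)\big],\qquad \omega_k\in[0.35,0.55].$$
For a Rademacher vector $r$, its oracles are
$$g^{\rm van}_i(x;r)=\nabla f_i(x)+\tfrac4{\sqrt p}\,\chi(x)\odot r,\qquad g^{\rm per}_i(x;r)=g^{\rm van}_i(x;r)-\tfrac4{\sqrt p}\,r .$$
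Here $\chi$ is Lipschitz, vanishes at $0$, and has entries in $[0,0.51]$.

The persistent variance is at least $16(0.49)^2>3$ everywhere, so the guarantee in that paper gives $\widetilde O(\varepsilon^{-4})$ queries. Since $L_\sigma>0$, the bound of Jiang (2027) gives $O(\varepsilon^{-3})$.

Because $\sin y/y\ge-1/\pi$, we have $\|\nabla F(x)\|\ge0.02\|x\|$. Condition (4) therefore holds for both oracles with $Z_i=\{\delta_i(0)\}$ and $\Lambda=50L$. Algorithm 1 needs $\widetilde O(\varepsilon^{-2})$ queries in both environments, even with $\gamma=0$.

## 7 CONCLUSION

Cumulative variance charges in every round for noise that same-sample evaluations can cancel. Quadratic variation charges only for changes in the noise, and a fixed linear estimator attains it up to a logarithm.

The method pays logarithmic factors in queries, memory and rate, even when $\mathcal V_T$ is bounded and the earlier guarantee has none. The exponent $1/6$ uses bounded noise, and the constant in Corollary 2 depends on the objective. Theorem 2 compares estimators along a common trajectory and does not cover all estimators. We report no experiments.

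## A COMPLETE CONVERGENCE ANALYSIS

### A.1 Notation and Preliminaries

We write $a\lesssim b$ for $a\le Cb$, with $C$ as in Theorem 1. Let $\mathcal H_t$ be the history before the samples of round $t$, and let $\mathbb E_t=\mathbb E[\cdot\mid\mathcal H_t]$. Both $x^i_t$ and $B^i_t$ are $\mathcal H_t$-measurable. Over a finite horizon the iterates stay in a deterministic ball, so all expectations below are finite.

Set $e^i_t=u^i_t-\nabla f_i(x^i_t)$, $G_t=\nabla F(\bar x_t)$ and $\alpha_t=((t+1)\bar B_t)^{-1/2}$. Since $B^i_t\ge1$, we have $\sum_{t<T}\alpha_t^2\le\ell$. Double stochasticity gives $\bar w_t=\bar u_t$. Define
$$X_t^2=\operatorname{avg}_i\|x^i_t-\bar x_t\|^2,\qquad M_t^2=\operatorname{avg}_i\|x^i_{t+1}-x^i_t\|^2,\qquad D_t^2=\operatorname{avg}_i\|w^i_t-\bar u_t\|^2 .$$

The base $b_{j,k}$ equals $(k-1)2^j$ for odd $k$ and $(k-2)2^j$ for even $k$. We use three facts:

- **(B1)** At most $\lceil\log_2T\rceil\le2\ell$ levels are sampled before round $T$.
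- **(B2)** The intervals $[b_{j,k},h_{j,k})$ have length at most $2^{j+1}$. They are disjoint for fixed $j$ and fixed parity of $k$.
- **(B3)** Block $(j,k)$ appears in (2) for exactly $2^j$ consecutive rounds.

Let
$$d^i_{j,k}=|\delta^i_{h_{j,k}}-\delta^i_{b_{j,k}}|,\qquad v_s=\operatorname{avg}_i\sum_{j:\,2^j\le s}2^{-j}\big(d^i_{j,\lfloor s/2^j\rfloor}\big)^2 .$$
If $\gamma>0$, then $\mathbb E_s\bar z_s=v_s$. Each block has $2^j$ sampling rounds, so (B1) and (B2) give
$$\sum_{s<T}v_s\le\operatorname{avg}_i\sum_{(j,k):\,h_{j,k}<T}(d^i_{j,k})^2\le4\ell\operatorname{avg}_i[\delta^i]^2_{0,T}.\tag{5}$$

### A.2 Auxiliary Lemmas

**Lemma A.1 (Estimation error).** *For any predictable trajectories and any predictable nonincreasing weights $\omega_t\in(0,1]$,*
$$\sum_{t<T}\mathbb E\big[\omega_t\|\bar e_t\|^2\big]\le\frac1n\Big(\ell\sigma_0^2+\mathbb E\sum_{s<T}\omega_sv_s\Big).$$

*Proof.* Fix $t$ and write $k_j=k_j(t)$. Then $k_0=t$ and $k_{j+1}=\lfloor(k_j-1)/2\rfloor$. Thus $b_{j,k_j}=2^{j+1}k_{j+1}$ whenever $k_j\ge1$, and the blocks in (2) form a chain from time $t$ to time $0$. Their true gradient differences sum to $\nabla f_i(x^i_t)-\nabla f_i(x_0)$. Consequently $\bar e_t=\sum_{s\le t}\epsilon_{s,t}$, where
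$$\epsilon_{s,t}=\operatorname{avg}_i\Big[\frac{g_i(x_0;\xi^i_s)-\nabla f_i(x_0)}{t+1}+\sum_{j:\,k_j\ge1,\ s\in I_{j,k_j}}2^{-j}\big(Y^i_{s,j}-\mathbb E_sY^i_{s,j}\big)\Big].$$
Given $\mathcal H_s$, the summands are centered and independent. Hence
$$\mathbb E_s\|\epsilon_{s,t}\|^2=\frac1n\Big[\frac{\sigma_0^2}{(t+1)^2}+\operatorname{avg}_i\sum_{j:\,k_j\ge1,\ s\in I_{j,k_j}}4^{-j}(d^i_{j,k_j})^2\Big].$$
Because the weights are predictable and nonincreasing, the partial sums $S_s=\sum_{r\le s}\epsilon_{r,t}$ satisfy
$$\mathbb E[\omega_s\|S_s\|^2]\le\mathbb E[\omega_{s-1}\|S_{s-1}\|^2]+\mathbb E[\omega_s\|\epsilon_{s,t}\|^2]\qquad(1\le s\le t).$$
Thus $\mathbb E[\omega_t\|\bar e_t\|^2]\le\sum_{s\le t}\mathbb E[\omega_s\|\epsilon_{s,t}\|^2]$. Sum over $t<T$, using (B3) and $\sum_{t<T}(t+1)^{-1}\le\ell$. □

**Lemma A.2 (Scales and motion).** *Let $\kappa=1+16\gamma K^2/(1-\rho)$, with $\kappa=1$ if $\gamma=0$. Almost surely,*
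$$0\le\bar B_{t+1}-\bar B_t\le\kappa-1,\qquad \eta\alpha_t/\sqrt\kappa\le\eta^i_t\le\eta\sqrt\kappa\,\alpha_t,\qquad X_t+M_t\lesssim\alpha_t .$$

*Proof.* The first two claims are immediate if $\gamma=0$. Otherwise, (3) gives $0\le z^i_t\le16K^2$, which proves the first. Unrolling the recursion for $B_t$ gives
$$|B^i_t-\bar B_t|\le\sum_{r\ge1}\rho^r\,\frac\gamma n\,16K^2\sqrt n\le\kappa-1 .$$
Both $B_t^i$ and $\bar B_t$ are at least $1$, so their ratio lies in $[1/\kappa,\kappa]$. This proves the second claim.

The first claim implies $\alpha_{t-r}\le\sqrt\kappa(1+r)\alpha_t$. Since $X_0=0$ and $X_{t+1}\le\rho X_t+\eta\sqrt\kappa\,\alpha_t$,
$$X_t\le\eta\kappa\alpha_t\sum_{r\ge1}(1+r)\rho^{r-1}\le\frac{2\eta\kappa}{(1-\rho)^2}\alpha_t .$$
Finally, $M_t\le2X_t+\eta\sqrt\kappa\,\alpha_t$. □

**Lemma A.3 (Tracking error).** *We have $\sum_{t<T}\mathbb ED_t^2\lesssim\ell^2$.*

*Proof.* Put $U_t^2=\operatorname{avg}_i\|u^i_t-u^i_{t-1}\|^2$. Then $D_t\le\rho(D_{t-1}+U_t)$ with $D_{-1}=0$, so $\sum_{t<T}D_t^2\le(1-\rho)^{-2}\sum_{t<T}U_t^2$.

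Since $\|\nabla F(x_0)\|^2\le2L\Delta_0$, we have $\mathbb EU_0^2\le\sigma_0^2+H_0+2L\Delta_0$. For $t\ge1$,
$$U_t^2\le2L^2M_{t-1}^2+2\operatorname{avg}_i\|e^i_t-e^i_{t-1}\|^2 .$$

The increment of the running mean in (2) has second moment $|\delta_i(x_0)|^2/(t(t+1))$. The errors of the block averages are sums of distinct martingale differences. They are therefore orthogonal to one another and to the errors of the samples at $x_0$. Each has second moment $2^{-j}\mathbb E(d^i_{j,k})^2$, and by (B3) it appears in $e^i_t-e^i_{t-1}$ for at most two values of $t$. By (B2) and Cauchy–Schwarz,
$$2^{-j}(d^i_{j,k})^2\le2L^2\sum_{b_{j,k}\le s<h_{j,k}}\|x^i_{s+1}-x^i_s\|^2 .$$
Each $s$ lies in at most two such intervals per level. Hence
$$\sum_{1\le t<T}\mathbb E\operatorname{avg}_i\|e^i_t-e^i_{t-1}\|^2\le\sigma_0^2+16L^2\ell\sum_{s<T}\mathbb EM_s^2 .$$
Lemma A.2 gives $\sum_{s<T}M_s^2\lesssim\ell$, which completes the proof. □

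**Lemma A.4 (Descent).** *Let $\Gamma=\sum_{t<T}\alpha_t\|G_t\|$. If $\gamma=0$, then $\mathbb E\Gamma^2\lesssim\ell^3+\ell^2\mathcal Q_T/n$. If $\gamma>0$, then $\mathbb E\Gamma^2\lesssim\ell^3$.*

*Proof.* The triangle inequality gives $\langle G,w/\|w\|\rangle\ge\|G\|-2\|w-G\|$, also when $w=0$ (cf. Cutkosky & Mehta, 2020). Moreover, $\operatorname{avg}_i\|w^i_t-G_t\|\le D_t+\|\bar e_t\|+LX_t$. Smoothness and Lemma A.2 yield
$$F(\bar x_{t+1})\le F(\bar x_t)-\frac{\eta\alpha_t}{\sqrt\kappa}\|G_t\|+2\eta\sqrt\kappa\,\alpha_t\big(D_t+\|\bar e_t\|+LX_t\big)+\frac{L\eta^2\kappa}2\alpha_t^2 .$$
Summing gives $\Gamma\lesssim\ell+\sum_{t<T}\alpha_t(D_t+\|\bar e_t\|)$. By Cauchy–Schwarz,
$$\Gamma^2\lesssim\ell^2+\ell\sum_{t<T}\big(D_t^2+\|\bar e_t\|^2/\bar B_t\big).$$
Apply Lemma A.3, and Lemma A.1 with $\omega_t=1/\bar B_t$, to get
$$\mathbb E\Gamma^2\lesssim\ell^3+\frac\ell n\,\mathbb E\sum_{t<T}\frac{v_t}{\bar B_t}.$$
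For $\gamma=0$, use (5). For $\gamma>0$, Lemma A.2 gives $\bar B_{t+1}\le\kappa\bar B_t$ and $\bar B_T\le\kappa T$. Therefore
$$\frac1n\mathbb E\sum_{t<T}\frac{v_t}{\bar B_t}=\frac1\gamma\mathbb E\sum_{t<T}\frac{\bar B_{t+1}-\bar B_t}{\bar B_t}\le\frac\kappa\gamma\,\mathbb E\log\bar B_T\lesssim\ell.\qquad\square$$

**Lemma A.5 (Variation and weighted length).** *Let a polygonal curve $c$ in a real Hilbert space visit $y_a,\dots,y_{T-1}$ in order. For any nonempty set $Z$ of at most $N$ points,*
$$[y]^2_{a,T}\le4N\int_c\operatorname{dist}(\cdot,Z)\,ds,$$
*where $ds$ denotes arc length.*

*Proof.* Consider an arc of $c$ from $y$ to $y'$, with $R=|y'-y|>0$. The map $\pi(v)=\langle v-y,y'-y\rangle/R$ is 1-Lipschitz, and the image of the arc covers $[0,R]$. So the integral over the arc is at least $\int_0^R\operatorname{dist}(r,\pi Z)\,dr$.

The points within distance $s$ of $\pi Z$ have measure at most $2Ns$. The last integral is thus at least
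$$\int_0^{R/(2N)}(R-2Ns)\,ds=\frac{R^2}{4N}.$$
Sum over the arcs of a maximizing partition. □

### A.3 Proof of the Main Convergence Theorem

For $t<T$, we have $\alpha_t\ge(T\bar B_T)^{-1/2}$ and $\operatorname{avg}_i\|\nabla F(x^i_t)\|\le\|G_t\|+LX_t$. Also $\sum_{t<T}X_t\lesssim\sqrt T$. Cauchy–Schwarz gives
$$\mathbb E\|\nabla F(\widehat x)\|\lesssim\frac{1+\sqrt{\mathbb E\Gamma^2\;\mathbb E\bar B_T}}{\sqrt T}.\tag{6}$$
If $\gamma=0$, then $\bar B_T=1$. If $\gamma>0$, then $\mathbb E\bar B_T\le1+4\gamma\ell\mathcal Q_T/n$ by (5). In both cases Lemma A.4 proves Theorem 1. □

### A.4 Noise Regimes

*Proof of Corollary 1.* Let $V^\circ$ be the random variable whose expectation defines $\mathcal V^\circ_T$, and let $\zeta_i$ attain its minimum at node $i$. Apply Lemma A.5 with straight segments and $Z=\{\zeta_i\}$. Convexity of the norm gives
$$[\delta^i]^2_{a,T}\le2\sum_{t=a}^{T-2}|\delta^i_{t+1}-\delta^i_t|\big(|\delta^i_t-\zeta_i|+|\delta^i_{t+1}-\zeta_i|\big).$$
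By Cauchy–Schwarz and Lemma A.2, simultaneously for all $a<T$,
$$\operatorname{avg}_i[\delta^i]^2_{a,T}\le4L_\sigma\Big(V^\circ\sum_{a\le t<T}M_t^2\Big)^{1/2}\lesssim L_\sigma\sqrt{\ell V^\circ/\bar B_a}.\tag{7}$$

For $\gamma=0$, take $a=0$. Then $\mathcal Q_T/n\lesssim\sqrt{\ell\Theta_T}$, and Lemma A.4 with (6) proves the claim.

For $\gamma>0$, set $y=\ell(1+\Theta_T^{1/3})\ge1$. Let $\tau$ be the first $t<T$ with $\bar B_t>y$, or $T$ if there is none. Then $\bar B_\tau\le\kappa y$ and $\{\tau\le s\}\in\mathcal H_s$, so
$$\mathbb E\bar B_T\le\kappa y+\frac\gamma n\,\mathbb E\sum_{\tau\le s<T}v_s .$$

A block with base below $\tau$ and a sampling round at or after $\tau$ satisfies $(k-2)2^j<\tau<(k+1)2^j$. There are at most three such blocks per level, and each contributes at most $4K^2$. Every other contributing block has its base and head in $[\tau,T)$. As in (5), on the event $\{\tau<T\}$,
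$$\sum_{\tau\le s<T}v_s\le24K^2\ell+4\ell\operatorname{avg}_i[\delta^i]^2_{\tau,T}.$$
On this event $\bar B_\tau>y$. Thus (7) and Jensen's inequality give
$$\mathbb E\bar B_T\lesssim y+\ell+\ell^{3/2}\sqrt{\Theta_T/y}\lesssim y .$$
Substitute this and $\mathbb E\Gamma^2\lesssim\ell^3$ into (6). □

*Proof of Corollary 2.* Here constants may also depend on $N$ and $\Lambda$. Lemma A.5 with straight segments and $Z=Z_i$ gives
$$[\delta^i]^2_{0,T}\le4N\sum_{t\le T-2}|\delta^i_{t+1}-\delta^i_t|\big(\Lambda\|\nabla F(x^i_t)\|+|\delta^i_{t+1}-\delta^i_t|\big).$$
Averaging over nodes and using Lemma A.2,
$$\operatorname{avg}_i[\delta^i]^2_{0,T}\lesssim\sum_{t<T}M_t\big(\|G_t\|+X_t+M_t\big)\lesssim\Gamma+\ell .$$
Lemma A.4 now yields $\mathcal Q_T\lesssim\ell^{3/2}+\ell\sqrt{\mathcal Q_T}$. Since $\mathcal Q_T$ is finite, $\mathcal Q_T\lesssim\ell^2$, and Theorem 1 gives the rate.

It remains to verify (4) for the stated objectives. A smooth function that is bounded below has $\inf\|\nabla F\|=0$. The condition at infinity therefore makes the critical set $\mathcal C$ nonempty and compact. Its points are isolated, so it is finite. Take $Z_i=\delta_i(\mathcal C)$.

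In a small neighborhood of each $c\in\mathcal C$, invertibility of the Hessian bounds $\|x-c\|$ by a constant times $\|\nabla F(x)\|$. There $\operatorname{dist}(\delta_i(x),Z_i)\le L\|x-c\|$. Outside these neighborhoods, $\|\nabla F\|$ has a positive lower bound, while $\operatorname{dist}(\delta_i(x),Z_i)\le2\sup_y|\delta_i(y)|<\infty$. □

## B COMPARISON WITH STORM

*Proof of Theorem 2(a).* Combine (5) with Lemma A.1 for $n=1$ and $\omega_t\equiv1$. □

*Proof of Theorem 2(b).* Put $\lambda_t=1-\beta_t$, $a_0=|\delta_0|$ and $a_t=|\delta_t-\lambda_t\delta_{t-1}|$. The error $\widetilde e_t=\widetilde u_t-\nabla F(x_t)$ satisfies $\mathbb E\|\widetilde e_0\|^2=a_0^2=\sigma_0^2$ and
$$\mathbb E\|\widetilde e_t\|^2=\lambda_t^2\,\mathbb E\|\widetilde e_{t-1}\|^2+\mathbb Ea_t^2 .$$
Define $\mu_{T-1}=1$ and $\mu_{t-1}=1+\lambda_t^2\mu_t$, so that $1\le\mu_t\le T$. Then
$$\mathcal E(\widetilde u)=\mathbb ES\ge\sigma_0^2,\qquad S=\sum_{t<T}\mu_ta_t^2 .$$
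Let $y_0=a_0$ and $y_t=\lambda_ty_{t-1}+a_t$, so that $|\delta_t|\le y_t$. We compare both $[\delta]^2_{0,T}$ and $S$ with $P=\sum_{t<T}a_ty_t$, pathwise.

First, apply Lemma A.5 with $Z=\{0\}$ to the polygon $\delta_0,\lambda_1\delta_0,\delta_1,\lambda_2\delta_1,\dots,\delta_{T-1}$. The segment from $\lambda_t\delta_{t-1}$ to $\delta_t$ contributes at most $a_ty_t$ to the integral. The radial segments contribute
$$\frac12\sum_{t=1}^{T-1}(1-\lambda_t^2)|\delta_{t-1}|^2\le\frac12|\delta_0|^2+\frac12\sum_{t=1}^{T-1}\big(|\delta_t|^2-\lambda_t^2|\delta_{t-1}|^2\big)\le P,$$
because $|\delta_t|^2-\lambda_t^2|\delta_{t-1}|^2\le2a_ty_t$. Hence $[\delta]^2_{0,T}\le8P$.

Second, let $\theta=1/\ell\le1$, so that $1\le\mu_t^\theta\le e$. Concavity gives
$$\mu_t^\theta\lambda_t^2\le(\mu_t\lambda_t^2)^\theta=(\mu_{t-1}-1)^\theta\le\mu_{t-1}^\theta-\theta/\mu_{t-1}.$$
Since $y_t^2\le\lambda_t^2y_{t-1}^2+2a_ty_t$,
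$$\mu_t^\theta y_t^2\le\mu_{t-1}^\theta y_{t-1}^2-\theta\,y_{t-1}^2/\mu_{t-1}+2e\,a_ty_t .$$
Sum this inequality, using $\mu_0^\theta y_0^2\le e\,a_0y_0$ and $\mu_{T-1}=1$, to obtain $\sum_{t<T}y_t^2/\mu_t\le2e\ell P$. Cauchy–Schwarz then gives $P^2\le S\cdot2e\ell P$.

Therefore $[\delta]^2_{0,T}\le16e\ell S\le44\ell S$. Taking expectations proves the lower bound, and part (a) gives the comparison. □

*Proof of Theorem 2(c).* Let $F(x)=x^2/2$ on $\mathbb R$, and let $r,r'$ be independent random signs. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, the two oracles are
$$x+r\operatorname{clip}(x)\qquad\text{and}\qquad x+r\operatorname{clip}(x)+r' .$$
Take $q=T^{-1/2}$ and $x_t=(-1)^tq$. For the first oracle, $\beta_t\equiv1$ gives total error $Tq^2=1$. For the second, $\sigma_0^2\le2$ and $\mathcal Q_T\le4$, so $\mathcal E(u)\le18\ell$.

Now let $(\beta_t)$ be predictable, and consider the second oracle. Write $\mathcal E=\mathcal E(\widetilde u)\ge\mathbb E\widetilde e_0^2\ge1$. For $t\ge1$,
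$$\widetilde e_t=y_t+(-1)^t(2-\beta_t)q\,r_t,\qquad y_t=(1-\beta_t)\widetilde e_{t-1}+\beta_tr'_t .$$
In particular, $\mathbb E\beta_t^2\le\mathbb Ey_t^2\le\mathbb E\widetilde e_t^2$.

Set $R=T^{-1/3}$, so that $q^2=R^3$ and $q\le R/2$. Let $\psi(y)=y^2/(2R)$ for $|y|\le R$, and $\psi(y)=|y|-R/2$ otherwise. This function is convex and 1-Lipschitz. For every $y$ and every $q'\ge q$,
$$\tfrac12\big[\psi(y+q')+\psi(y-q')\big]-\psi(y)\ge R^2/2-2y^2 .$$
Indeed, by convexity it suffices to check $q'=q$. The left side then equals $R^2/2$ for $|y|\le R/2$, and it is nonnegative elsewhere.

Jensen's inequality also gives $\mathbb E_t\psi(y_t)\ge\psi(\widetilde e_{t-1})-\beta_t|\widetilde e_{t-1}|$. Using $2\beta_t|\widetilde e_{t-1}|\le\beta_t^2+\widetilde e_{t-1}^2$, we obtain
$$\mathbb E\psi(\widetilde e_t)-\mathbb E\psi(\widetilde e_{t-1})\ge\tfrac12R^2-\tfrac52\mathbb E\widetilde e_t^2-\tfrac12\mathbb E\widetilde e_{t-1}^2 .$$
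Sum over $1\le t<T$. Since $0\le\psi(y)\le|y|$,
$$\tfrac12(T-1)R^2\le3\mathcal E+\sqrt{\mathcal E}\le4\mathcal E .$$
Thus $\mathcal E\ge(T-1)/(8T^{2/3})\ge T^{1/3}/9$. □
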